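\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newenvironment{keyword}{\par{\noindent\bf Keywords:}}{\par}

\newcommand{\lc}{\underline{c}}
\newcommand{\uc}{\overline{c}}
\newcommand{\UI}{\mathcal{U}^I}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\tp}{top}

\begin{document}

\title{Recoverable selection and matroid base problems\\ under the min-max regret criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a recoverable problem a solution is bought at known costs, and at most $k$ of its elements can be exchanged once the second-stage costs are revealed. This paper deals with the case in which these costs lie in intervals and the maximum regret is minimized. For selecting $p$ out of $n$ items, the problem is shown to be strongly NP-hard and to admit a polynomial time approximation scheme. For spanning trees no finite approximation ratio is possible unless P=NP. Nevertheless, in every matroid one can find in polynomial time a base whose maximum regret is at most three times the optimum, provided that this base may use $7k$ exchanges, while the optimum and the hindsight solutions use $k$. In the oracle model neither of the constants 3 and 7 can be brought below~2. For the assignment problem no pair of constants is achievable unless P=NP.
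\end{abstract}

\begin{keyword}
robust optimization; recoverable robustness; min-max regret; selection problem; matroids; approximation algorithms
\end{keyword}

\section{Introduction}

Let $E$ be a set of $n$ items with nonnegative costs and let $\Phi$ be a family of feasible subsets of $E$, all of the same size~$p$. A cheapest member of $\Phi$ is sought. In the \textsc{Selection} problem every subset of size $p$ is feasible. In the more general \textsc{Matroid Base} problem $\Phi$ consists of the bases of a matroid, for example the spanning trees of a graph. In the \textsc{Assignment} problem it consists of the perfect matchings of a bipartite graph.

Suppose that each cost is only known to lie in an interval. The classical way of choosing a solution is then to minimize its \emph{maximum regret}, which is the largest possible excess of its cost over the optimum~\cite{KY97}. Under this criterion \textsc{Selection} is polynomially solvable~\cite{A01,C04}, while the spanning tree problem is strongly NP-hard~\cite{AH04}. The basic positive result, due to Kasperski and Zieli\'nski~\cite{KZ06}, is that an optimal solution for the midpoints of the intervals is a 2-approximation. Some lower bounds on the ratio can be found in~\cite{I26}.

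These results concern decisions that cannot be changed. In the \emph{recoverable} model~\cite{LLMS09,B11} a solution is bought at known first-stage costs, and up to $k$ of its items can be exchanged after the second-stage costs are observed. Kasperski and Zieli\'nski~\cite{KZ17} studied this model for \textsc{Selection} under the min-max criterion. They proved that it is not approximable for a list of scenarios, gave a polynomial algorithm for intervals, and suggested that matroids might be handled in a similar way. The interval case was later solved in linear time for \textsc{Selection}~\cite{LLW21} and in polynomial time for all matroids~\cite{HKZ17,LPT22}. Budgeted variants of recoverable and two-stage selection are examined in~\cite{CGKZ18,GLW22,GHW26}.

The interval algorithms rest on the fact that the scenario of upper bounds is the worst one for every solution. The lower bounds are ignored, and the exchanges can be planned before anything is observed. So the min-max criterion gives no value to the ability to react, which is the reason for allowing recovery. The regret criterion does, because it compares a solution with the best one in hindsight under every scenario. This leads to the question studied here: what remains of the polynomial algorithms and of the midpoint theorem when recovery and regret are combined?

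The closest earlier work is that of Goerigk, Kasperski and Zieli\'nski~\cite{GKZ21}, who applied the regret criterion to the other model of~\cite{KZ17}, in which a partial solution is completed in the second stage. They showed that the midpoint rule fails there, and for \textsc{Selection} they gave a polynomial evaluation algorithm, a compact integer program and a heuristic. For the recoverable model with $k>0$ we know of no earlier approximation guarantee for the maximum regret, and of no classification of the complexity of \textsc{Selection}.

\paragraph{Our results}

All the results concern interval second-stage costs and the min-max regret criterion. In Section~\ref{secsel} we show that recoverable \textsc{Selection} is strongly NP-hard, although recovery alone and regret alone are both tractable. We then construct a polynomial time approximation scheme (PTAS) for it, with $p$ and $k$ being part of the input. This settles its approximability, since the hardness result excludes a fully polynomial scheme unless P=NP.

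Section~\ref{secmat} is devoted to matroids. Already for spanning trees no finite ratio is possible unless P=NP. We show that a constant factor more exchanges removes this obstacle in every matroid. Two calls to an algorithm for the deterministic recoverable problem give a base whose maximum regret with $7k$ exchanges is at most three times the optimal maximum regret with $k$ exchanges. Both regrets are measured against hindsight solutions with $k$ exchanges. If the first-stage costs are zero, then $4k$ exchanges give the ratio~2, which for $k=0$ is the midpoint theorem for matroids. In the oracle model neither the ratio nor the factor multiplying $k$ can be smaller than~2, even for zero first-stage costs.

In Section~\ref{secas} we show that such a guarantee does not extend to \textsc{Assignment}. Unless P=NP, no constant factor more exchanges yields a finite ratio, even when $k=3$.

\section{Problems formulation}
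\label{secform}

The following notation is used throughout.
\begin{itemize}
\item $C_e$ is the first-stage cost of $e\in E$ and $[\lc_e,\uc_e]$ is the interval of its second-stage costs. The numbers $C_e,\lc_e,\uc_e$ are nonnegative integers.
\item $\UI=\prod_{e\in E}[\lc_e,\uc_e]$ is the scenario set, and $c^S_e$ is the cost of $e$ under $S\in\UI$. A scenario is \emph{extreme} if $c^S_e\in\{\lc_e,\uc_e\}$ for all $e$.
\item $\Phi^k_X=\{Y\in\Phi: |Y\setminus X|\leq k\}$. Equivalently, $|X\sd Y|\leq 2k$, where $\sd$ is the symmetric difference.
\item $v(A)=\sum_{e\in A}v_e$ for a vector $v$, $[t]_+=\max\{t,0\}$ and $[m]=\{1,\dots,m\}$.
\end{itemize}
The cost of $X\in\Phi$ under $S$ and the best cost in hindsight are
$$f_k(X,S)=C(X)+\min_{Y\in\Phi^k_X}c^S(Y),\qquad f^*_k(S)=\min_{X\in\Phi}f_k(X,S).$$
A pair $(X,Y)$ attaining $f^*_k(S)$ is called \emph{optimal for $(S,k)$}. It can be found in $O(n)$ time for \textsc{Selection}~\cite{LLW21} and in strongly polynomial time for a matroid given by an independence oracle~\cite{LPT22}. The maximum regret of $X$ is
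$$Z(X)=\max_{S\in\UI}\big(f_k(X,S)-f^*_k(S)\big).$$
For an underlying problem $\mathcal{P}$ we study
$$\textsc{Regret Recoverable }\mathcal{P}:\quad opt=\min_{X\in\Phi}Z(X).$$
For $k=0$ this is the classical min-max regret problem.

The maximum in $Z(X)$ is attained at an extreme scenario. Indeed, let $(X',Y')$ be an optimal pair under a worst scenario. Lowering the costs on $Y'$ and raising the other costs does not decrease $c^S(Y)-c^S(Y')$ for any $Y$. In particular, $Z(X)$ is an integer.

An algorithm is a \emph{$(\rho,\lambda)$-approximation}, where $\rho,\lambda\geq1$, if it returns $X\in\Phi$ such that
$$f_{\lfloor\lambda k\rfloor}(X,S)-f^*_k(S)\leq\rho\cdot opt\qquad\text{for all } S\in\UI.$$
For $\lambda=1$ this is the usual notion of a $\rho$-approximation.

The midpoint rule gives no guarantee of this kind. Consider \textsc{Selection} with $p=2$, $k=1$ and four items. Their first-stage costs are $0,0,N,N$ and their intervals are $[0,4N]$, $[N+1,N+1]$, $[0,0]$, $[0,0]$. The first two items form a solution of maximum regret~1. Every solution that is optimal for the midpoint scenario contains one of the last two items. When the first item has second-stage cost~0, such a solution has regret at least $N$, however many exchanges it may use.

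\section{Min-max regret recoverable selection}
\label{secsel}

In this section $\Phi=\{X\subseteq E:|X|=p\}$. We begin with the negative result.

\begin{thm}
\label{thmhard}
\textsc{Regret Recoverable Selection} is strongly NP-hard and has no fully polynomial time approximation scheme unless P=NP.
\end{thm}
\begin{proof}
We use the strongly NP-complete \textsc{3-Partition} problem~\cite{GJ79}. Given integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ with sum $mB$, it asks for a partition into $m$ triples of sum $B$.

We first restate this question. Put $Q=mB+1$ and $P=15m+mQ$. Let $\gamma_1<\dots<\gamma_N$, $N=4m+2$, be the points
$$0,1,\dots,3m,\quad 15m,\,15m+Q,\dots,15m+mQ.$$
For $(i,j)\in[3m]\times[m]$ define
$$s_{ij}=i-1,\qquad t_{ij}=15m+(j-1)Q+a_i,\qquad r_{ij}(\alpha)=[\min\{\alpha,t_{ij}\}-s_{ij}]_+,$$
and write $r_W=\sum_{(i,j)\in W}r_{ij}$ for a set $W$ of pairs. Define $T$ on the points $\gamma_l$ by $T(0)=0$ and the following increments: $i$ on $[i-1,i]$, $36m^2$ on $[3m,15m]$, and $B+3(m-j)Q$ on the $j$th interval of length $Q$.

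The answer to \textsc{3-Partition} is yes if and only if $r_W(\gamma_l)=T(\gamma_l)$ for some $W$ and all $l$. Indeed, the first $3m$ increments agree exactly when each $i$ occurs in one pair of $W$, and then the next increment agrees as well. On the $j$th interval of length $Q$ the function $r_W$ grows by
$$\sum_{i:(i,j)\in W}a_i+Q\,|\{(i,j')\in W:j'>j\}|.$$
The first sum is less than $Q$, so these increments agree with those of $T$ exactly when each $j$ receives three numbers of sum $B$. Now let
$$\Psi(W)=\max_{l\in[N]}\big(r_W(\gamma_l)-T(\gamma_l)\big)-\frac1N\sum_{l\in[N]}\big(r_W(\gamma_l)-T(\gamma_l)\big)\geq0.$$
Since $r_W(0)=T(0)$, the answer is yes if and only if $\Psi(W)=0$ for some $W$.

Let $\bar r_{ij}$ and $\bar T$ be the averages of $r_{ij}$ and $T$ over the points $\gamma_l$. We have $s_{ij}\leq3m\leq\bar r_{ij}\leq P$, because $r_{ij}\geq12m$ at $m+1$ of these points. Put $\Lambda=4m^2$, $k=(2N-1)\Lambda$ and
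$$v_l=\frac{\gamma_l+\gamma_{l+1}}2+\frac{T(\gamma_{l+1})-T(\gamma_l)}{2\Lambda},\qquad l\in[N-1].$$
The increments of $T$ are at most $3m$ per unit of length, so $\gamma_l<v_l<\gamma_{l+1}$. The items are listed in Table~\ref{tabred}, where $p$ is the number of items that are not null, and $H\geq P$ will be fixed later. Negative and fractional costs are harmless. Adding a constant to all costs changes no regret, and multiplying them by $2\Lambda N$ makes them integral.

\begin{table}[h]
\centering
\caption{The items used in the proof of Theorem~\ref{thmhard}.}\label{tabred}
\begin{tabular}{l|c|c|c}
item & copies & $C_e$ & $[\lc_e,\uc_e]$\\ \hline
ramp $(i,j)$ & 1 & $-s_{ij}$ & $[s_{ij}-\bar r_{ij},\,t_{ij}]$\\
valley $l\in[N-1]$ & $2\Lambda$ & $-v_l$ & $[-H,P]$\\
peak $l\in[N]$ & $2\Lambda$ & $-H$ & $[\gamma_l,\gamma_l]$\\
wild & $k$ & $-2H$ & $[-H,H]$\\
anchor & $k$ & $-P$ & $[H,H]$\\ \hline
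null & $p+k$ & $H$ & $[-H,-H]$
\end{tabular}
\end{table}

Fix a scenario $S$, write $c=c^S$, and let $\tp(X)$ be the sum of the $k$ largest second-stage costs in $X$. At least $k$ null items lie outside any $X\in\Phi$, and no item is cheaper in the second stage. Hence
$$f_k(X,S)+kH=C(X)+c(X)-\tp(X)=\min_{K\subseteq X,\,|K|=k}\big(C(X)+c(X\setminus K)\big).$$
Let $d_e=\min\{-C_e,c_e\}$. Then
$$C(X)+c(X\setminus K)\geq-\sum_{e\in E}[-C_e-c_e]_+-d(K).$$
We have $d_e=c_e$ for wild items, $d_e=P$ for anchors and $d_e\leq P$ otherwise. So the largest value of $d(K)$ is $kP+\sum_{e\text{ wild}}[c_e-P]_+$, and it is attained by a set $K$ of wild items and anchors. The inequality is tight when $X$ consists of this $K$, all items with $C_e+c_e<0$, and null items. Therefore the regret of any $X$ under $S$ equals
\begin{equation}
\label{ereg}
\sum_{e\in X}[C_e+c_e]_++\sum_{e\notin X}[-C_e-c_e]_++\Big(kP+\sum_{e\text{ wild}}[c_e-P]_+-\tp(X)\Big).
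\end{equation}

Call $X$ \emph{proper} if it contains all valley, peak and wild items and no anchor. Give the wild items cost $H$ and all other items their lower bounds. The term in parentheses is then nonnegative, and (\ref{ereg}) shows that $Z(X)\geq H-P$ whenever $X$ is not proper.

Let $X$ be proper and let $W$ be its set of ramps; every set $W$ arises in this way. The items of $X$ that are not wild cost at most $P$, and at least $k$ of them are peaks. So the wild items raise $\tp(X)$ by at least $\sum_{e\text{ wild}}[c_e-P]_+$, and in a worst scenario they can all be given cost $-H$. Then
$$\tp(X)=\min_{\alpha\in[0,P]}\Big(k\alpha+\sum_{e\in X}[c_e-\alpha]_+\Big).$$
A ramp outside $W$ contributes at most $\bar r_{ij}$ to~(\ref{ereg}), with equality at its lower bound. A ramp or valley item $e\in X$ has $\lc_e\leq0\leq-C_e\leq\uc_e$. For $\alpha\geq0$ the maximum of $[C_e+c_e]_+-[c_e-\alpha]_+$ over its interval is thus $[\min\{\alpha,\uc_e\}+C_e]_+$. Consequently,
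$$Z(X)=kP+\sum_{(i,j)\notin W}\bar r_{ij}+\max_{\alpha\in[0,P]}\big(r_W(\alpha)+h(\alpha)\big),$$
where
$$h(\alpha)=2\Lambda\sum_{l\in[N-1]}[\alpha-v_l]_+-2\Lambda\sum_{l\in[N]}[\gamma_l-\alpha]_+-k\alpha.$$
The slope of $h$ is $-\Lambda$ on $(\gamma_l,v_l)$ and $\Lambda$ on $(v_l,\gamma_{l+1})$. By the choice of $v_l$ we get $h(\gamma_l)=h(0)-T(\gamma_l)$. The slope of $r_W$ lies in $[0,\Lambda]$, so the maximum is attained at one of the points $\gamma_l$. It follows that
$$Z(X)=z_0+\Psi(W),\qquad z_0=kP+\sum_{i,j}\bar r_{ij}+h(0)-\bar T.$$
The number $z_0$ does not depend on $H$, and we take $H=P+\lceil|z_0|\rceil+1$. Then $opt\leq z_0$ if and only if the answer to \textsc{3-Partition} is yes. After scaling, all costs and maximum regrets are integers bounded by a polynomial in $m$ and $B$, which gives both claims.
\end{proof}

The rest of this section is devoted to the approximation scheme. If $k\geq\min\{p,n-p\}$, then $\Phi^k_X=\Phi$ and $p$ items of the smallest first-stage costs are optimal. We thus assume that $k<\min\{p,n-p\}$.

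We first derive a formula for $Z(X)$. For a closed interval $I$, let $\pi_I(t)$ be the point of $I$ nearest to $t$, and put $\pi_e=\pi_{[\lc_e,\uc_e]}$. We write $\len$ for the length of a subset of the line. For $I=[\alpha_1,\alpha_2]$, $J=[\beta_1,\beta_2]$ and $\mu\in\mathbb{R}$ define
\begin{align}
D(X,I,S)&=C(X)+k\alpha_1+(p-k)\alpha_2-\sum_{e\in X}[\alpha_2-c^S_e]_+-\sum_{e\notin X}[\alpha_1-c^S_e]_+\label{eD1}\\
&=\sum_{e\in X}\big(C_e+\pi_I(c^S_e)\big)-k\len(I)-\sum_{e\in E}[\alpha_1-c^S_e]_+,\label{eD2}\\
L(J,\mu,S)&=p\mu-k\len(J)-\sum_{e\in E}\Big([\beta_1-c^S_e]_++[\mu-C_e-\pi_J(c^S_e)]_+\Big).\label{eL}
\end{align}
The two forms of $D$ agree, because $[\alpha_2-c]_+=\alpha_2-\pi_I(c)+[\alpha_1-c]_+$. The function $D$ is the dual objective used in~\cite{CGKZ18}.

\begin{lem}
\label{ldual}
It holds $f_k(X,S)=\max_I D(X,I,S)$ and $f^*_k(S)=\max_{J,\mu}L(J,\mu,S)$. One can list in polynomial time $O(n^2)$ intervals $I$ and $O(n^3)$ pairs $(J,\mu)$ among which these maxima are attained for every $X$ and every extreme $S$.
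\end{lem}
\begin{proof}
The best recovery of $X$ is described by the totally unimodular system $y(E)=p$, $y(X)\geq p-k$, $0\leq y\leq1$. Dualizing the first two constraints with multipliers $\alpha_1$ and $\alpha_2-\alpha_1\geq0$ gives the first formula.

By~\cite[Theorem~2]{KZ17}, the system
$$x(E)+z(E)=p,\quad y(E)+z(E)=p,\quad z(E)\geq p-k,\quad x+z\leq1,\quad y+z\leq1,\quad x,y,z\geq0$$
is totally unimodular, and the minimum of $\sum_e\big(C_ex_e+c^S_ey_e+(C_e+c^S_e)z_e\big)$ over it is $f^*_k(S)$. Dualize the first three constraints with multipliers $\mu-\beta_2$, $\beta_1$ and $\beta_2-\beta_1\geq0$. The dual function is
$$p\mu-k\len(J)+\sum_{e\in E}\min\{0,\;c^S_e-\beta_1,\;C_e-\mu+\beta_2,\;C_e-\mu+c^S_e\}=L(J,\mu,S).$$

Consider the $O(n)$ planes $\beta_1=\beta_2$, $\beta_i=c$, $\mu=C_e+c$ and $\mu=C_e+\beta_i$, where $i\in\{1,2\}$, $e\in E$ and $c\in\{\lc_e,\uc_e\}$. For extreme $S$, the function $L$ is affine on each cell of their arrangement, so its maximum is attained at one of the $O(n^3)$ vertices. In the same way, $D$ is maximized by an interval whose ends are among the cost bounds.
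\end{proof}

Let $Z_I(X)=\max_{S\in\UI}\big(D(X,I,S)-f^*_k(S)\big)$, so that $Z(X)=\max_I Z_I(X)$. Let $S(X,I)$ be the scenario with costs $\pi_e(\alpha_2)$ for $e\in X$ and $\pi_e(\alpha_1)$ for $e\notin X$. Given $I$, $J$ and $\mu$, define
\begin{equation}
\label{eomega}
\tau_e=\pi_J(\mu-C_e),\qquad A_e=(-\infty,\lc_e)\cup(\tau_e,\uc_e),\qquad \omega_e=C_e+\len(I\cap A_e),
\end{equation}
where $(\tau_e,\uc_e)=\emptyset$ if $\tau_e\geq\uc_e$. The weights $\omega_e$ do not depend on $X$.

\begin{lem}
\label{lform}
The maximum in $Z_I(X)$ is attained at $S(X,I)$, and
$$Z_I(X)=\min_{J,\mu}\big(\kappa(I,J,\mu)+\omega(X)\big)$$
for a function $\kappa$ that does not depend on $X$. Moreover, $Z(X)$ can be computed in $O(n^3)$ time.
\end{lem}
\begin{proof}
For every $c$ we have
$$[\beta_1-c]_++[\mu-C_e-\pi_J(c)]_+=[\tau_e-c]_++[\mu-C_e-\beta_2]_+,$$
since the two sides have the same slopes and agree for large $c$. Put $\alpha(e)=\alpha_2$ for $e\in X$ and $\alpha(e)=\alpha_1$ otherwise. Up to a term that depends on neither $X$ nor $S$, the difference $D(X,I,S)-L(J,\mu,S)$ equals
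$$C(X)+\sum_{e\in E}\big([\tau_e-c^S_e]_+-[\alpha(e)-c^S_e]_+\big).$$
The $e$th summand is nondecreasing in $c^S_e$ to the left of $\alpha(e)$ and nonincreasing to the right of it. Hence $S(X,I)$ maximizes $D-L$ for all $(J,\mu)$ at once. By Lemma~\ref{ldual} it attains $Z_I(X)$, and $Z_I(X)=\min_{J,\mu}\max_S(D-L)$.

Let $\psi_e(\alpha)$ be the maximum of $[\tau_e-c]_+-[\alpha-c]_+$ over $c\in[\lc_e,\uc_e]$. It is attained at $\lc_e$ if $\alpha\leq\tau_e$ and at $\uc_e$ if $\alpha\geq\tau_e$. So $\psi_e$ is continuous, with slope 0 on $A_e$ and $-1$ elsewhere. This gives
$$\psi_e(\alpha_2)=\psi_e(\alpha_1)-\len(I)+\len(I\cap A_e),$$
and the formula follows because $|X|=p$. Finally, some worst scenario is extreme, so $Z(X)$ is the maximum of $Z_I(X)$ over the $O(n^2)$ listed intervals. Each of these values needs one optimal pair.
\end{proof}

By Lemma~\ref{lform}, it is enough to find a solution that is almost as light as an optimal one for all the weights $\omega$ simultaneously. The error has to be small in comparison with $opt$, which can be far smaller than the costs. We will show that a single dual solution determines the optimum up to a set of items of small total mass, and that these items can be ordered by approximate dominance.

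Fix an optimal solution $X^*$. Let $b$ be the $(k+1)$st largest upper bound in $X^*$ and let $a$ be the $(k+1)$st smallest lower bound in $E\setminus X^*$. Call $X\in\Phi$ \emph{admissible} if
$$|\{e\in X:\uc_e>b\}|\leq k\quad\text{and}\quad|\{e\notin X:\lc_e<a\}|\leq k.$$
Clearly $X^*$ is admissible. Call an interval \emph{relevant} if it is a single point or is contained in $[a,b]$. If $a\geq b$, then only points are relevant.

\begin{lem}
\label{lrel}
Let $X$ be admissible. If $\omega(X)\leq\omega(X^*)+\delta$ for every relevant $I$ and all $J,\mu$, then $Z(X)\leq opt+\delta$.
\end{lem}
\begin{proof}
Away from breakpoints, (\ref{eD1}) gives
\begin{equation}
\label{eslope}
\frac{\partial D}{\partial\alpha_2}=|\{e\in X:c^S_e>\alpha_2\}|-k,\qquad
\frac{\partial D}{\partial\alpha_1}=k-|\{e\notin X:c^S_e<\alpha_1\}|.
\end{equation}
For admissible $X$, the first slope is nonpositive when $\alpha_2>b$ and the second is nonnegative when $\alpha_1<a$. So every interval can be shrunk to a relevant one without decreasing $D$. Hence $Z(X)=Z_I(X)$ for some relevant $I$, and $Z_I(X)\leq Z_I(X^*)+\delta$ by Lemma~\ref{lform}.
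\end{proof}

Let $S^*$ be the scenario with upper bounds on $X^*$ and lower bounds elsewhere. Let $(J^*,\mu^*)$, $J^*=[a^*,b^*]$, be a listed pair that maximizes $L(\cdot,\cdot,S^*)$. Partition the items into
$$E_1=\{e:\uc_e\geq b,\ \uc_e>b^*\},\qquad E_2=\{e\notin E_1:\lc_e\leq a,\ \lc_e<a^*\},\qquad E_3=E\setminus(E_1\cup E_2).$$
The \emph{profile} of item $e$ is the nondecreasing function
$$g_e(\beta)=C_e-\mu^*+\begin{cases}b^*&\text{if }e\in E_1,\\ a^*&\text{if }e\in E_2,\\ \pi_e(\beta)&\text{if }e\in E_3.\end{cases}$$
Put $x_e=g_e(-\infty)$ and $y_e=g_e(+\infty)$. The \emph{mass} of $e$ is $m_e=\max\{y_e,-x_e\}=\max_\beta|g_e(\beta)|$. Finally, let
$$X^0=\{e\in E:x_e+y_e\leq0\},\qquad V^*=X^*\sd X^0.$$
The partition, the profiles and the set $X^0$ depend only on the five numbers $a,b,a^*,b^*,\mu^*$.

\begin{lem}
\label{lmass}
It holds $m(V^*)\leq opt$.
\end{lem}
\begin{proof}
Let $I_0=[\min\{a,a^*\},\max\{b,b^*\}]$. By Lemma~\ref{ldual},
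$$opt\geq D(X^*,I_0,S^*)-L(J^*,\mu^*,S^*).$$
We split the right-hand side into two parts. From (\ref{eD2}) and (\ref{eL}) we get
\begin{multline}
\label{epart1}
D(X^*,J^*,S^*)-L(J^*,\mu^*,S^*)\\
=\sum_{e\in X^*}[C_e+\pi_{J^*}(\uc_e)-\mu^*]_++\sum_{e\notin X^*}[\mu^*-C_e-\pi_{J^*}(\lc_e)]_+.
\end{multline}
At least $k$ items of $X^*$ have $\uc_e\geq b$, and at least $k$ items outside $X^*$ have $\lc_e\leq a$. Integrating the slopes~(\ref{eslope}) therefore yields
\begin{equation}
\label{epart2}
D(X^*,I_0,S^*)-D(X^*,J^*,S^*)\geq\sum_{e\in X^*:\,\uc_e<b}[\uc_e-b^*]_++\sum_{e\notin X^*:\,\lc_e>a}[a^*-\lc_e]_+.
\end{equation}

Every $e\in X^*$ contributes at least $[y_e]_+$ to the sum of the right-hand sides of (\ref{epart1}) and~(\ref{epart2}). For $e\in E_1$ this holds because $\pi_{J^*}(\uc_e)=b^*$, and for $e\in E_2$ because $\pi_{J^*}(\uc_e)\geq a^*$. For $e\in E_3$, either $\uc_e\leq\pi_{J^*}(\uc_e)$, or $b^*<\uc_e<b$ and the missing amount $\uc_e-b^*$ appears in~(\ref{epart2}).

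Every $e\notin X^*$ contributes at least $[-x_e]_+$. Indeed, $\pi_{J^*}(\lc_e)\leq b^*$ on $E_1$ and $\pi_{J^*}(\lc_e)=a^*$ on $E_2$. On $E_3$, either $\lc_e\geq\pi_{J^*}(\lc_e)$, or $a<\lc_e<a^*$ and $a^*-\lc_e$ appears in~(\ref{epart2}).

It remains to note that $m_e=y_e$ on $X^*\setminus X^0$ and $m_e=-x_e$ on $X^0\setminus X^*$.
\end{proof}

Order $E_1$ by nondecreasing $\lc_e$, $E_2$ by nondecreasing $\uc_e$ and $E_3$ by nondecreasing $C_e$, breaking ties in a fixed way. We denote each of these orders by $\preceq$.

\begin{lem}
\label{ldom}
Let $e\preceq e'$ belong to the same set $E_j$. For every relevant $I$, every $J=[\beta_1,\beta_2]$ and every $\mu$,
$$\omega_e-\omega_{e'}\leq3\Delta,\qquad\text{where }\ \Delta=\max_{\beta\in\{-\infty,\beta_1,\beta_2,+\infty\}}|g_e(\beta)-g_{e'}(\beta)|.$$
\end{lem}
\begin{proof}
Since $I$ is relevant, $\len(I\cap A_e)$ equals $\len\big(I\cap((-\infty,\lc_e)\cup(\tau_e,\infty))\big)$ on $E_1$ and $\len\big(I\cap(\tau_e,\uc_e)\big)$ on $E_2$. These quantities are nondecreasing in $\lc_e$ and $\uc_e$, respectively, and 1-Lipschitz in $\tau_e$. In both cases $|\tau_e-\tau_{e'}|\leq|C_e-C_{e'}|=\Delta$, so $\omega_e-\omega_{e'}\leq2\Delta$.

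Consider now $E_3$. Up to finitely many points, the translate of $A_e$ by $C_e-\mu^*$ is
$$\tilde A_e=(-\infty,x_e)\cup(g_e(\tau_e),y_e).$$
The function $t\mapsto t+\len\big((I+t-\mu^*)\cap\tilde A_e\big)$ is nondecreasing and takes the value $\omega_e$ at $t=C_e$. As $C_e\leq C_{e'}$, we obtain
$$\omega_e-\omega_{e'}\leq\len(\tilde A_e\setminus\tilde A_{e'})\leq|x_e-x_{e'}|+|y_e-y_{e'}|+|g_e(\tau_e)-g_{e'}(\tau_{e'})|.$$
The point $\tau_e$ is the median of $\beta_1$, $\beta_2$ and $\mu-C_e$. By monotonicity, $g_e(\tau_e)$ is the median of $g_e(\beta_1)$, $g_e(\beta_2)$ and $\pi_{[x_e,y_e]}(\mu-\mu^*)$. Each of these three numbers changes by at most $\Delta$ when $e$ is replaced with $e'$, and hence so does their median.
\end{proof}

We can now replace $X^*$ with a solution that has a short description. The way of guessing logarithmically many numbers in the last step below follows Chekuri and Khanna~\cite{CK05}.

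\begin{lem}
\label{lenum}
Fix an integer $q\geq1$. Given $U\geq\max\{opt,1\}$, one can construct in polynomial time a list of feasible solutions, one of which satisfies $Z(X)\leq opt+42U/q$.
\end{lem}
\begin{proof}
We first build such a solution from $X^*$ and then count the possibilities.

\emph{The grid.} By Lemma~\ref{lmass}, the function $G=\sum_{e\in V^*}g_e$ increases by at most $2U$ in total. Call the points $\pm\infty$ and $\lc_e+i(\uc_e-\lc_e)/q$, for $e\in E$ and $i=0,\dots,q$, \emph{candidates}. Between consecutive candidates each $g_e$ increases by at most $(y_e-x_e)/q$, so $G$ increases by at most $2U/q$. Starting from $-\infty$, move repeatedly to the first candidate at which $G$ has grown by at least $2U/q$, or to $+\infty$ if there is none. This gives a grid $\Gamma$ of at most $q+2$ candidates, including $\pm\infty$, such that $G$ increases by at most $4U/q$ between consecutive grid points.

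\emph{Classes and types.} The \emph{class} of an item records which of $E_1,E_2,E_3$ contains it, whether $\uc_e>b$, and whether $\lc_e<a$. There are at most 12 classes. A set that has as many items in each class as $X^*$ is feasible and admissible.

An item is \emph{large} if $m_e>U$, \emph{tiny} if $m_e\leq U/(qn)$, and \emph{medium} otherwise. No large item belongs to $V^*$. For a medium item, let $\sigma_e$ be the smallest number of the form $U/2^i$, $i\geq0$, that is at least $m_e$. Its \emph{type} consists of its class, its membership in $X^0$, the number $\sigma_e$, and the integers $\lfloor qg_e(\gamma)/\sigma_e\rfloor$ for $\gamma\in\Gamma$. The number $\Theta$ of nonempty types satisfies
$$\Theta\leq24\big(1+\log_2(qn)\big)(2q+1)^{q+2}.$$
Let $e,e'$ be of the same type, and let $\beta$ lie between consecutive grid points $\gamma$ and $\gamma'$. Since the profiles are monotone,
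\begin{equation}
\label{etype}
|g_e(\beta)-g_{e'}(\beta)|\leq\sigma_e/q+g_e(\gamma')-g_e(\gamma).
\end{equation}
For $\beta=\pm\infty$ the bound $\sigma_e/q$ holds.

\emph{Sorting.} List the items of each type $t$ in the order $\preceq$ if they lie outside $X^0$, and in the reverse order if they lie in $X^0$. Let $n_t$ be the number of them in $V^*$. Let $V^1$ consist of the tiny items of $V^*$ and the first $n_t$ items of each list, and put $X^1=X^0\sd V^1$. Then $X^1$ has the same class counts as $X^*$.

Within each list, pair the $i$th item of $V^1$ with the $i$th item of $V^*$. The difference $\omega(X^1)-\omega(X^*)$ is a sum of terms $\omega_e-\omega_{e'}$ with $e\preceq e'$, one for each pair. Apply Lemma~\ref{ldom} to each term, and use~(\ref{etype}) with the member of $V^*$ on the right-hand side. The numbers $\sigma_e$ of the medium items of $V^*$ sum to at most $2U$. Hence, for all relevant $I$ and all $J,\mu$,
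$$\omega(X^1)-\omega(X^*)\leq3\Big(\frac{2U}q+\frac{4U}q+\frac{4U}q\Big)=\frac{30U}q.$$

\emph{Rounding the counts.} Let $\sigma_t$ be the common value of $\sigma_e$ in type $t$, and define
$$d_t=\Big\lfloor\frac U{q\Theta\sigma_t}\Big\rfloor+1,\qquad h_t=\Big\lfloor\frac{n_t}{d_t}\Big\rfloor.$$
Then $\sum_th_t\leq(q\Theta/U)\sum_tn_t\sigma_t\leq2q\Theta$. Call an item \emph{undecided} if it is tiny or occupies one of the positions $h_td_t+1,\dots,h_td_t+d_t-1$ in the list of its type $t$. The numbers $h_t$ determine which of the other items belong to $X^1$. The undecided items have total mass at most $U/q+\sum_t(d_t-1)\sigma_t\leq2U/q$.

Let $X^2$ agree with $X^1$ on the decided items. In each class, let it contain as many undecided items as $X^1$ does, namely the first ones in the order $\preceq$. Pair the undecided items of $X^2$ and $X^1$ in each class in this order. By Lemma~\ref{ldom}, a pair $e,e'$ contributes at most $3(m_e+m_{e'})$, so $\omega(X^2)-\omega(X^1)\leq12U/q$. The set $X^2$ is admissible, and Lemma~\ref{lrel} gives $Z(X^2)\leq opt+42U/q$.

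\emph{Counting.} The set $X^2$ is determined by $(a,b)$, $(J^*,\mu^*)$, the grid $\Gamma$, the vector $(h_t)$, and at most 12 counts of undecided items. There are at most
$$\binom{2q\Theta+\Theta}{\Theta}\leq2^{(2q+1)\Theta}$$
vectors $(h_t)$, which is polynomial in $n$ for fixed $q$. The other data clearly have polynomially many values as well. We try all the combinations and keep the resulting sets of size~$p$.
\end{proof}

Let $\varepsilon\in(0,1]$ and $q=\lceil84/\varepsilon\rceil$. We run the construction of Lemma~\ref{lenum} for $U=1,2,4,\dots$, up to the first value that exceeds $C(E)+\uc(E)$. We evaluate all the resulting solutions by Lemma~\ref{lform} and return the best one. If $opt\geq1$, then some $U$ lies in $[opt,2\,opt]$, and the maximum regret of the output is at most $(1+\varepsilon)opt$. If $opt=0$, then $U=1$ gives a solution whose maximum regret is an integer smaller than~1. This proves the following theorem.

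\begin{thm}
\label{thmptas}
For every fixed $\varepsilon>0$, \textsc{Regret Recoverable Selection} has a deterministic polynomial time $(1+\varepsilon)$-approximation algorithm. No additional exchanges are used.
\end{thm}

\section{Min-max regret recoverable matroid base}
\label{secmat}

In this section $\Phi$ is the set of bases of a matroid. We first show that additional exchanges cannot be avoided.

\begin{thm}
\label{thmlow}
The following statements hold even if all first-stage costs are zero and all intervals are $[0,1]$.
\begin{enumerate}
\item[(a)] For spanning trees it is NP-hard to decide whether $opt=0$, and there is no polynomial time $(\rho,1)$-approximation for any $\rho$ unless P=NP.
\item[(b)] Let $\rho$ and $\lambda$ be constants with $\min\{\rho,\lambda\}<2$. For general matroids no algorithm that makes polynomially many independence queries is a $(\rho,\lambda)$-approximation. This includes randomized algorithms that succeed with probability at least $1/2$.
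\end{enumerate}
\end{thm}
\begin{proof}
For such costs $f^*_k(S)$ is the minimum cost of a base under $S$, and every base is the unique optimum under some scenario. Hence $Z(X)=0$ if and only if $|Y\setminus X|\leq k$ for all bases $Y$. Deciding whether a graph has a spanning tree $X$ with this property is the NP-complete central tree problem~\cite{BKP96}; see also~\cite{AH04}. For a given $X$ the property can be tested by the greedy algorithm, so (a) follows.

For (b) we hide a random set, as in~\cite{SF11}. Let $n=2p$ and $s=\lceil(1/2+\varepsilon)p\rceil$ for a small constant $\varepsilon>0$. Choose $H\subseteq E$ of size $p$ uniformly at random. In the matroid $\mathcal{M}_H$, a set $A$ is independent if $|A|\leq p$ and $|A\cap H|\leq s$. Every base is within $s$ exchanges of the base $E\setminus H$. Thus $opt=0$ for $k=s$, and $opt\leq s$ for $k=1$.

Fix the random bits of the algorithm and run it on the uniform matroid of rank $p$. Let $X$ be its output, which we may assume to have size $p$. By Hoeffding's inequality for sampling without replacement~\cite{H63}, a fixed set of size at most $p$ is dependent in $\mathcal{M}_H$ with probability at most $\mathrm{e}^{-2\varepsilon^2p}$. So, with probability $1-o(1)$, the run on $\mathcal{M}_H$ is the same and $E\setminus X$ is a base of $\mathcal{M}_H$. In that case either $X$ is infeasible, or its regret with $\lambda k$ exchanges is at least $p-\lambda k$ under the scenario that has cost 1 on $X$ and 0 elsewhere.

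If $\lambda<2$, take $k=s$, and otherwise take $k=1$. For small $\varepsilon$ and large $p$ we get $p-\lambda k>\rho\cdot opt$. Averaging over the random bits, there is a set $H$ for which the algorithm fails with probability $1-o(1)$.
\end{proof}

We now turn to the positive result, which is given by Algorithm~\ref{alg1}. It uses the midpoint scenario only to obtain a reference base $Y^0$. The first-stage solution is then computed under the scenario most favorable to $Y^0$, with a larger recovery parameter.

\begin{algorithm}
\caption{An algorithm for \textsc{Regret Recoverable Matroid Base}.}\label{alg1}
\begin{algorithmic}[1]
\STATE Let $S^m$ be the scenario with costs $(\lc_e+\uc_e)/2$, $e\in E$
\STATE Find an optimal pair $(X^0,Y^0)$ for $(S^m,k)$
\STATE Let $S^0$ be the scenario with costs $\lc_e$ for $e\in Y^0$ and $\uc_e$ for $e\notin Y^0$
\STATE Find an optimal pair $(X^1,Y^1)$ for $(S^0,3k)$
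\STATE \textbf{return} $X^1$
\end{algorithmic}
\end{algorithm}

The analysis needs a symmetric exchange in which elements of both bases are prescribed. Such a property is due to Oki and Schwarcz~\cite{OS25}. To keep the paper self-contained, we prove the version that we use. The proof relies on Frank's weight splitting theorem~\cite{F81}: if a common base of two matroids has maximum weight for an integral weight vector, then this vector is a sum of two integral vectors for which the base has maximum weight in the first and in the second matroid, respectively.

\begin{lem}
\label{lexch}
Let $A$ and $B$ be bases and let $T\subseteq A\sd B$. There is a set $M$ with $T\subseteq M\subseteq A\sd B$ and $|M|\leq2|T|$ such that both $A\sd M$ and $B\sd M$ are bases.
\end{lem}
\begin{proof}
After contracting $A\cap B$ and deleting the elements outside $A\cup B$, we may assume that $A$ and $B$ partition the ground set of the matroid $\mathcal{M}$. Let $r$ be its rank function, and put $P=T\cap A$, $Q=T\cap B$ and $G=E\setminus T$.

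Consider the partitions $(G_1,G_2)$ of $G$ for which $G_1\cup Q$ and $G_2\cup P$ are bases. One of them has $G_1=B\setminus Q$. The sets $G_1$ are exactly the common bases of $(\mathcal{M}/Q)|G$ and of the dual of $(\mathcal{M}/P)|G$. Choose one that maximizes $|G_1\cap A|$. By weight splitting, there are integral vectors $w^1,w^2$ on $G$ such that $w^1-w^2$ is the indicator of $A\cap G$, the set $G_1$ is a $w^1$-maximum base of $(\mathcal{M}/Q)|G$, and $G_2$ is a $w^2$-maximum base of $(\mathcal{M}/P)|G$. Adding one constant to both vectors, we make them nonnegative.

For $t=1,2,\dots$ let $U_t=\{e:w^1_e\geq t\}$ and $V_t=\{e:w^2_e\geq t\}$. Then $U_t\supseteq V_t\supseteq U_{t+1}$, and the sets $U_t\setminus V_t$ partition $A\cap G$. A maximum weight base meets each level set in a maximal independent subset, so
\begin{align*}
|G_1\cap(U_t\setminus V_t)|&=|G_1\cap U_t|+|G_2\cap V_t|-|V_t|\\
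&=r(U_t\cup Q)+r(V_t\cup P)-|T|-|V_t|.
\end{align*}
The function $\eta(F)=r(F\cup T)-r(F\cup P)$ is nonincreasing in $F$ and takes values in $[0,|Q|]$. Put $\eta_t=\eta(V_t)-\eta(U_t)$, so that $\sum_t\eta_t\leq|Q|$. Submodularity, applied to $U_t\cup Q$ and $V_t\cup T$, gives
\begin{align*}
r(U_t\cup Q)+r(V_t\cup P)&\geq r(U_t\cup P)+r(V_t\cup Q)-\eta_t\\
&\geq|U_t\cap A|+|V_t\cap B|+|T|-\eta_t=|U_t|+|T|-\eta_t.
\end{align*}
Hence $|G_1\cap(U_t\setminus V_t)|\geq|U_t\setminus V_t|-\eta_t$. Summing over $t$, we see that $G_1$ misses at most $|Q|$ elements of $A\cap G$. The base $G_1\cup Q$ therefore misses at most $|T|$ elements of $A$, and $M=A\sd(G_1\cup Q)$ is as required.
\end{proof}

Fix an optimal solution $X^*$, and write $c^0=c^{S^0}$ and $w=\uc-\lc$. For a scenario $S$ put $\delta^S_e=|c^S_e-c^0_e|\leq w_e$. By the definition of $S^0$, every base $Y$ satisfies
\begin{equation}
\label{eshift}
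c^S(Y)-c^S(Y^0)=c^0(Y)-c^0(Y^0)-\delta^S(Y\sd Y^0).
\end{equation}
Let $Y'\in\Phi^k_{X^*}$ be a best recovery of $X^*$ under $S^0$. The bases $Y'$ and $Y^0$ can differ in many elements, but these elements carry little uncertainty.

\begin{lem}
\label{lwidth}
It holds $w(Y'\sd Y^0)\leq2\,opt$.
\end{lem}
\begin{proof}
The pair $(X^0,Y^0)$ is no more expensive than $(X^*,Y')$ under $S^m$, and $\delta^{S^m}=w/2$. By~(\ref{eshift}),
\[
\tfrac12w(Y'\sd Y^0)\leq C(X^*)+c^0(Y')-C(X^0)-c^0(Y^0)\leq f_k(X^*,S^0)-f^*_k(S^0)\leq opt.\qedhere
\]
\end{proof}

The next lemma transfers a recovery of $X^*$ to any other base.

\begin{lem}
\label{ltrans}
Let $Y^*\in\Phi^k_{X^*}$ and let $A$ be a base. There are bases $Y\in\Phi^{4k}_A$ and $W\in\Phi^{3k}_{X^*}$ such that
\begin{enumerate}
\item[(i)] $v(Y)+v(W)=v(A)+v(Y^*)$ for every vector $v$,
\item[(ii)] $Y\sd Y^*\subseteq(A\sd Y^*)\setminus(Y'\sd Y^*)$.
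\end{enumerate}
\end{lem}
\begin{proof}
Let $T=(A\sd Y^*)\cap(Y'\sd Y^*)$. Both $Y'$ and $Y^*$ belong to $\Phi^k_{X^*}$, so $|T|\leq4k$. Take the set $M$ given by Lemma~\ref{lexch} for $A$, $Y^*$ and $T$, and put $Y=A\sd M$ and $W=Y^*\sd M$. Properties (i) and (ii) follow from $T\subseteq M\subseteq A\sd Y^*$. Since $|M|\leq8k$, we have $Y\in\Phi^{4k}_A$.

Let $R=X^*\sd Y^*$. Then $T\setminus R\subseteq X^*\sd Y'$, and therefore
$$|X^*\sd W|=|R|+|M|-2|M\cap R|\leq|R|+2|T\setminus R|\leq2k+4k.$$
Thus $W\in\Phi^{3k}_{X^*}$.
\end{proof}

\begin{thm}
\label{thmmat}
Let $\Phi$ be the set of bases of a matroid given by an independence oracle.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg1} runs in strongly polynomial time and is a $(3,7)$-approximation, that is,
$$f_{7k}(X^1,S)-f^*_k(S)\leq3\,opt\qquad\text{for all }S\in\UI.$$
\item[(b)] If all first-stage costs are zero, then choosing a minimum cost base under $S^m$ is a $(2,4)$-approximation.
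\end{enumerate}
\end{thm}
\begin{proof}
The algorithm computes two optimal pairs, which gives the running time. Fix a scenario $S$ and let $Y^*\in\Phi^k_{X^*}$ be a best recovery of $X^*$ under $S$.

For (a), apply Lemma~\ref{ltrans} with $A=Y^1$. Since $Y^1\in\Phi^{3k}_{X^1}$, we have $Y\in\Phi^{7k}_{X^1}$. The pair $(X^*,W)$ is feasible for the recovery parameter $3k$, so $C(X^1)+c^0(Y^1)\leq C(X^*)+c^0(W)$. By~(i), this is the same as
$$C(X^1)+c^0(Y)\leq C(X^*)+c^0(Y^*).$$
Using~(\ref{eshift}) for $Y$ and for $Y^*$, we obtain
\begin{align*}
f_{7k}(X^1,S)-f_k(X^*,S)&\leq\delta^S(Y^*\sd Y^0)-\delta^S(Y\sd Y^0)\\
&\leq w\big((Y^*\sd Y^0)\cap(Y\sd Y^*)\big).
\end{align*}
By (ii), the bases $Y^*$ and $Y'$ agree on $Y\sd Y^*$. The last set is thus contained in $Y'\sd Y^0$, and its weight is at most $2\,opt$ by Lemma~\ref{lwidth}. Adding the inequality $f_k(X^*,S)-f^*_k(S)\leq opt$ proves~(a).

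For (b), we can take $X^0=Y^0$ to be the given minimum cost base under $S^m$. Apply Lemma~\ref{ltrans} with $A=Y^0$. From $c^{S^m}(Y^0)\leq c^{S^m}(W)$ and (i) we get $c^{S^m}(Y)\leq c^{S^m}(Y^*)$. By (ii), $Y\sd Y^*\subseteq Y'\sd Y^0$. Hence
$$f_{4k}(Y^0,S)-f_k(X^*,S)\leq c^S(Y)-c^S(Y^*)\leq\tfrac12w(Y'\sd Y^0)\leq opt,$$
and (b) follows in the same way.
\end{proof}

By Theorem~\ref{thmlow}(b), the ratio in part (b) is the best possible in the oracle model, whatever constant multiplies the number of exchanges.

\section{Min-max regret recoverable assignment}
\label{secas}

The midpoint theorem of~\cite{KZ06} holds for every polynomially solvable problem. We now show that Theorem~\ref{thmmat} has no such generalization unless P=NP.

\begin{thm}
\label{thmas}
Unless P=NP, \textsc{Regret Recoverable Assignment} has no polynomial time $(\rho,\lambda)$-approximation for any constants $\rho$ and $\lambda$, even when $k=3$.
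\end{thm}
\begin{proof}
Take an instance of \textsc{3-SAT}~\cite{GJ79} and an integer $N>3\lambda$. For each variable $x$ create a cycle $v_0v_1\dots v_{4N+1}$, with the even vertices on the left side of the bipartite graph. Let $M_x$ be its perfect matching that contains $v_0v_1$, and let $M_{\bar x}$ be the other one. Put $(a_x,b_x)=(v_0,v_1)$ and $(a_{\bar x},b_{\bar x})=(v_{2N+2},v_{2N+1})$. Then $a_\ell b_\ell\in M_\ell$ for both literals $\ell$. Add an edge $hh'$ and, for each clause $j$, an edge $g_jg'_j$, with $h$ and $g_j$ on the left side. All these edges have first-stage cost~0.

Next add the following edges of first-stage cost~1: $hg'_j$ for each clause $j$, $g_jb_\ell$ for each literal $\ell$ of clause $j$, and $a_\ell h'$ for each literal $\ell$. In the second stage, $hh'$ costs 1, each edge $hg'_j$ has the interval $[0,1]$, and all other edges cost~0.

The perfect matchings $X$ with $C(X)=0$ correspond to truth assignments, a literal $\ell$ being true when $M_\ell\subseteq X$. If $\ell$ is a true literal of clause $j$, then three exchanges replace $hh'$, $g_jg'_j$, $a_\ell b_\ell$ with $hg'_j$, $g_jb_\ell$, $a_\ell h'$. Since $h$ must be matched, $f^*_3(S)=\min_jc^S_{hg'_j}$. A satisfying assignment therefore has maximum regret~0.

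Suppose that the formula is satisfiable, and let $X$ be the output of a $(\rho,\lambda)$-approximation. Fix a clause $j$ and consider the scenario in which $hg'_j$ costs 0 and the other edges at $h$ cost~1. Then $C(X)=0$, and some perfect matching $Y$ with $|Y\setminus X|\leq3\lambda$ contains $hg'_j$. This matching contains $g_ig'_i$ for all $i\neq j$, an edge $g_jb_\ell$ with $\ell$ in clause $j$, and an edge $a_{\ell'}h'$. The vertices $b_\ell$ and $a_{\ell'}$ lie on the same cycle, because each cycle has equally many vertices on both sides.

The rest of this cycle has a unique perfect matching. It contains $2N$ edges of $M_\ell$ if $\ell'=\ell$, and $N$ such edges otherwise. As $N>3\lambda$, we must have $M_\ell\subseteq X$. So $X$ satisfies every clause, and the algorithm can be used to decide \textsc{3-SAT}.
\end{proof}

\section{Conclusions and open problems}

We have examined the recoverable model with interval costs under the min-max regret criterion, and found three kinds of behavior. \textsc{Selection} is strongly NP-hard, but can be approximated arbitrarily well with the given number of exchanges. For matroids a constant ratio is possible with a constant factor more exchanges, and some increase is necessary. For \textsc{Assignment} no constant factor is enough unless P=NP.

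Several questions remain. For general matroids with first-stage costs, the best ratio achievable with $O(k)$ exchanges lies between 2 and~3, and the smallest factor on $k$ that allows a constant ratio lies between 2 and~7. The degree of the polynomial in Theorem~\ref{thmptas} is $(1/\varepsilon)^{O(1/\varepsilon)}$, so a more efficient scheme would be of interest. We also do not know whether that theorem extends to partition matroids, or whether Theorem~\ref{thmmat} has an analogue for shortest paths in acyclic digraphs.

\end{document}
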